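\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\bS}{\mathbf S}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title[Memory loss in congestion games with many resources]{Congestion games with many resources:\\ memory loss cannot prevent chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
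We study a continuum of agents who choose among $m$ resources with linear costs. They learn by Experience-Weighted Attraction (EWA), with intensity of choice $a$ and discount factor $\sigma$. For $m=2$, Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras proved that at large $a$ the dynamics has period two if both equilibrium shares exceed $\frac{1-\sigma}{2-\sigma}$, and is chaotic if one share is below this value. They left the case of more resources open.

We show that for $m\ge3$ the dynamics is Li--Yorke chaotic at large $a$, for all costs and every $\sigma<1$. Its topological entropy is at least $m\log2-O(\log m)$, with an absolute implied constant, and this is optimal up to the logarithmic term. The threshold $\frac{1-\sigma}{2-\sigma}$ still matters for every $m$. If all equilibrium shares exceed it, we describe every limit set by explicit subshifts, compute the entropy exactly, and prove that almost every trajectory converges to one of $(m-1)!$ cycles of period $m$. We also settle the threshold case for two resources.
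\end{abstract}

\maketitle

\section{Introduction}

Nonatomic congestion games have a convex potential and an essentially unique equilibrium, so one expects learning in them to settle down. It need not do so when agents react strongly to costs. Multiplicative Weights Update becomes chaotic at large intensity of choice, even on two resources with linear costs \cite{CFMP}.

Bielawski, Chotibut, Falniowski, Misiurewicz and Piliouras \cite{source} asked what changes when agents discount past costs by a factor $\sigma$. For two resources with equilibrium split $(b,1-b)$ and large intensity of choice they found a dichotomy \cite[Theorems 4.13 and 4.21]{source}. If $b\in(\frac{1-\sigma}{2-\sigma},\frac1{2-\sigma})$, all but countably many trajectories converge to an orbit of period two. If $b$ lies outside the closure of this interval, the system is Li--Yorke chaotic and its entropy is at least $\log\varphi$, where $\varphi=\frac{1+\sqrt5}2$. Thus enough memory loss removes chaos from any given two-resource game. Their proofs are one-dimensional, and their concluding section asks what happens with more resources.

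{\bf Our results.} We answer this question for any number $m$ of resources. Let $b=(b_1,\dots,b_m)$ be the equilibrium flow.

First, the chaotic half of the dichotomy needs no assumption on the costs once $m\ge3$. For every $b$, every $\sigma\in[0,1)$ and all large intensities of choice, the learning map $f$ is Li--Yorke chaotic and
\[
h(f)\ \ge\ \max\Big\{\log\varphi,\ \big(m-\tfrac52\big)\log\varphi,\ m\log2-C\log m\Big\},
\]
where $C$ is an absolute constant (Theorem~\ref{thm:chaos}). Each resource therefore contributes about one bit of entropy per round, however short the memory is, provided that some memory remains.

Second, the periodic half extends to all $m$, with the same threshold. If $\min_ib_i>\frac{1-\sigma}{2-\sigma}$, then at large intensity of choice every interior trajectory approaches one of $m$ invariant sets, each coded by an explicit subshift of finite type (Theorem~\ref{thm:structure}). The first set is the perturbed equilibrium. The last consists of $(m-1)!$ cycles in which the population visits the resources in turn, and it attracts almost every trajectory. The $m-2$ sets in between are chaotic. The entropy equals a number $H_m<m\log2$ that depends only on $m$; for instance $H_2=0$ and $H_3=\log(1+\sqrt2)$. Hence the bound above is optimal up to the term $C\log m$.

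Third, we prove chaos for $m=2$ on the threshold itself, a case not covered in \cite{source} (Proposition~\ref{prop:threshold}). This completes the list of games in which memory loss prevents chaos (Corollary~\ref{cor:all}).

The new source of chaos is already visible with three resources and short memory. Suppose that two resources are tied for the lowest discounted cost. At large intensity of choice, a tiny change in these costs can produce any split of the population between them. One split makes the first of the two tie with the third resource in the next round, and another split does the same for the second. This gives a binary choice in every round. Two resources leave no room for such a choice.

\section{Related literature}

{\bf Experience-Weighted Attraction.} EWA is due to Camerer and Ho \cite{CH}. We use the two-parameter deterministic version of Galla and Farmer \cite{GF}, as does \cite{source}. Without memory, it is a parallel update with symmetric interactions. The Lyapunov function in Proposition~\ref{prop:nomemory} is the classical one for such systems \cite{MW,WW}.

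{\bf Chaos in congestion games.} Li--Yorke chaos for Multiplicative Weights was proved for a two-agent game in \cite{PPP} and for nonatomic games in \cite{CFMP}. The closest result on many resources is \cite[Appendix B]{CFMP}, which proves chaos for $\sigma=0$. Later work treats other regularizers \cite{FTRL}, attracting cycles and invariant measures \cite{rot,nat}, and risk-sensitive agents \cite{MS}, in each case on two resources. For $\sigma>0$ the closest result is the dichotomy of \cite{source}. We know of no earlier theorem on chaos with memory loss for three or more resources.

{\bf Methods.} Lemma~\ref{lem:realize} continues orbits from a singular limit by the contraction principle. This is the idea of the anti-integrable limit of Aubry and Abramovici \cite{AA}. The eigenvalue estimate in Proposition~\ref{prop:golden} follows the argument behind Hoffman's bound \cite{Hof}.

\section{Model}

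\subsection{Linear congestion games}
A population of mass $N$ uses the resources $[m]=\{1,\dots,m\}$, where $m\ge2$. Its state is a point $x$ of the probability simplex $\Delta\subset\R^m$, whose relative interior we denote by $\Delta^\circ$. Resource $i$ costs $c_i=\alpha_iNx_i$, with $\alpha_i>0$. The Nash equilibrium is $b\in\Delta^\circ$, given by $b_i=\alpha_i^{-1}/\sum_j\alpha_j^{-1}$. We write $b_*=\min_ib_i$, and $p(T)=\sum_{i\in T}p_i$ for any vector $p$ and any $T\subset[m]$.

\subsection{Learning with EWA}
With learning rate $\nu>0$ and discount factor $\sigma\in[0,1]$, the next share of resource $i$ is proportional to $x_i^{1-\sigma}e^{-\nu c_i}$. Put
\[
\lambda=1-\sigma,\qquad \theta=\frac{1-\sigma}{2-\sigma}=\frac\lambda{1+\lambda},\qquad a=\frac{\nu N}{\sum_j\alpha_j^{-1}}.
\]
The dynamics is generated by the continuous map $f\colon\Delta\to\Delta$,
\begin{equation}\label{eq:f}
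f(x)_i=\frac{x_i^{\lambda}\exp(-ax_i/b_i)}{\sum_jx_j^{\lambda}\exp(-ax_j/b_j)},
\end{equation}
with $0^0=1$. For $m=2$ this is the map of \cite{source}, whose intensity of choice is $a/(b_1b_2)$ in our notation.

Throughout, ``for large $a$'' means for all $a$ above a bound depending on $m$, $b$ and $\sigma$. Terms $o(1)$ refer to $a\to\infty$ and are uniform in points, times and symbolic sequences.

\subsection{Orbits and chaos}
A \emph{full orbit} is a sequence $(x_n)_{n\in\Z}$ with $f(x_n)=x_{n+1}$. The map $f$ is \emph{Li--Yorke chaotic} if there is an uncountable set in which any two distinct points satisfy
\[
\liminf_n|f^n(x)-f^n(y)|=0<\limsup_n|f^n(x)-f^n(y)|.
\]
We denote topological entropy by $h$. We use its definition by separated sets, the variational principle \cite{Wal}, and the fact that a continuous surjection of a compact metric space has the same entropy as the shift on its full orbits. We also use two results on chaos.
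\begin{itemize}
\item A continuous map of a compact metric space with positive entropy is Li--Yorke chaotic \cite{BGKM}.
\item If a continuous interval map $g$ has a point with $g^3(y)\le y<g(y)<g^2(y)$, then it has an orbit of period three \cite{LY}, and therefore $h(g)\ge\log\varphi$ \cite{BGMY}.
\end{itemize}

\section{Results}

\subsection{Logarithmic coordinates}
Let $\sigma<1$. For $x\in\Delta^\circ$ set
\[
v_i=-\frac1a\log x_i>0,\qquad w_i=\psi_i(v_i),\qquad\text{where }\ \psi_i(v)=\lambda v+\frac{e^{-av}}{b_i}.
\]
The numerator in \eqref{eq:f} is $e^{-aw_i}$. Hence two points $x,x'\in\Delta^\circ$ satisfy $x'=f(x)$ if and only if there is $\delta\in\R$ with
\begin{equation}\label{eq:step}
w_i=v_i'+\delta\qquad\text{for all }i.
\end{equation}
The function $\psi_i$ is strictly convex on $\R$ and has its minimum at $v_i^*=a^{-1}\log\frac a{\lambda b_i}$. We call resource $i$ \emph{active} at $x$ if $v_i<v_i^*$, that is, if $x_i>\lambda b_i/a$. Otherwise we call it \emph{idle}. The \emph{itinerary} of an orbit is the sequence of its sets of active resources.

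\begin{lemma}\label{lem:branches}
Let $I\subset(0,\infty)$ be a compact interval. For large $a$, each $\psi_i$ has two inverse branches on $I$. For $S\subset[m]$, let $V_i^S$ be the left branch if $i\in S$ and the right branch otherwise, and let $X_i^S=\exp(-aV_i^S)$. As $a\to\infty$,
\[
V_i^S(w)\to\lambda^{-1}w\,\one_{i\notin S},\qquad X_i^S(w)\to b_iw\,\one_{i\in S}\qquad\text{in }C^1(I).
\]
\end{lemma}

\begin{proof}
The minimum value $\lambda v_i^*+\lambda/a$ tends to $0$, so both branches exist. On either branch,
\[
X=b_i(w-\lambda V),\qquad V'=(\lambda-aX/b_i)^{-1}.
\]
On the left branch $V\le v_i^*=o(1)$, and the equation $e^{-aV}=b_i(w-\lambda V)$ forces $V\ge-o(1)$. Thus $X\to b_iw$ and $V'\to0$. On the right branch $X\le\lambda b_i/a$, so $V\to w/\lambda$. Then $aX=ae^{-aV}\to0$ and $V'\to1/\lambda$. The claim for $X'$ follows from $X'=b_i(1-\lambda V')$.
\end{proof}

Let $\Omega_I$ be the compact set of those $x\in\Delta^\circ$ with $w_i\in I$ for all $i$. By the lemma, there is $c>0$, independent of $a$, such that on $\Omega_I$ and for large $a$
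\begin{equation}\label{eq:separation}
i\text{ active}\ \Longrightarrow\ x_i\ge c,\qquad\qquad i\text{ idle}\ \Longrightarrow\ v_i\ge c,\quad x_i\le e^{-ca}.
\end{equation}
In particular, points of $\Omega_I$ with different active sets are at distance at least $c/2$.

\subsection{Orbits with a prescribed itinerary}
A \emph{pattern} is a sequence $\bS=(S_n)_{n\in\Z}$ of nonempty subsets of $[m]$. A resource has \emph{gaps at most $g$} if it belongs to at least one of any $g$ consecutive sets $S_n$. For a pattern with bounded gaps, put
\[
A_{n,k}=S_n\setminus(S_{n+1}\cup\dots\cup S_{n+k}),\qquad A_{n,0}=S_n,
\]
and define an operator on $\ell^\infty(\Z)$ by the finite sums
\[
(M_\bS\delta)_n=\sum_{k\ge0}\lambda^{-k}\,b(A_{n,k})\,\delta_{n+k}.
\]

\begin{definition}
A family $\cS$ of patterns is \emph{regular} if its gaps are uniformly bounded, the operators $M_\bS$, $\bS\in\cS$, have uniformly bounded inverses, and the sequences $M_\bS^{-1}\one$ have a common positive lower bound.
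\end{definition}

We write $h(\cS)$ for the upper exponential growth rate of the number of words $(S_0,\dots,S_{n-1})$ with $\bS\in\cS$.

\begin{lemma}\label{lem:realize}
Let $\cS$ be regular. There is a compact interval $I_0\subset(0,\infty)$ such that, for every compact interval $I$ with $I_0\subset I\subset(0,\infty)$ and for large $a$, each $\bS\in\cS$ is the itinerary of exactly one full orbit in $\Omega_I$. Consequently $h(f)\ge h(\cS)$. If $\cS$ is closed and shift invariant, the itinerary conjugates the shift on these full orbits to the shift on $\cS$.
\end{lemma}

\begin{proof}
By \eqref{eq:step}, full orbits in $\Omega_I$ with itinerary $\bS$ correspond to solutions $(w,\delta)$, with all $w_{n,i}\in I$, of
\begin{equation}\label{eq:system}
w_{n,i}-V_i^{S_{n+1}}(w_{n+1,i})-\delta_n=0,\qquad\sum_iX_i^{S_n}(w_{n,i})=1.
\end{equation}
In such a solution $\delta$ is bounded. Consider the limiting linear system, with a general bounded right side $(e,\xi)$:
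\[
w_{n,i}-\lambda^{-1}\one_{i\notin S_{n+1}}w_{n+1,i}-\delta_n=e_{n,i},\qquad\sum_{i\in S_n}b_iw_{n,i}=\xi_n.
\]
Denote its left side by $\mathcal L(w,\delta)$. If $n+\tau$ is the first time after $n$ at which $i$ belongs to the pattern, the first equation gives
\[
w_{n,i}=\sum_{k=0}^{\tau-1}\lambda^{-k}(\delta_{n+k}+e_{n+k,i}).
\]
The second equation then says that $M_\bS\delta$ equals $\xi$ plus a uniformly bounded linear function of $e$. So $\mathcal L$ is invertible on bounded sequences, uniformly in $\bS$. For $(e,\xi)=(0,\one)$ we get $\delta=M_\bS^{-1}\one$, and all $w_{n,i}$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. Take $I_0=[c_1/2,c_2+1]$.

Let $\mathcal D$ be the closed set of bounded pairs $z=(w,\delta)$ with all $w_{n,i}\in I$. By Lemma~\ref{lem:branches}, the system \eqref{eq:system} has the form $\mathcal Lz=(0,\one)+R(z)$, where both the supremum norm and the Lipschitz constant of $R$ on $\mathcal D$ are $o(1)$. For large $a$, the map $z\mapsto\mathcal L^{-1}((0,\one)+R(z))$ is therefore a contraction of $\mathcal D$ into itself. This proves existence and uniqueness.

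By \eqref{eq:separation}, distinct words of length $n$ give $(n,c/3)$-separated points, so $h(f)\ge h(\cS)$. Also by \eqref{eq:separation}, the itinerary is continuous on full orbits in $\Omega_I$. If $\cS$ is closed, it is thus a continuous bijection from a compact space onto $\cS$.
\end{proof}

The following test for regularity is a form of diagonal dominance.

\begin{lemma}\label{lem:dominance}
Let $\cS$ have uniformly bounded gaps. Suppose that there are $\ell\ge0$ and $\kappa<1$ such that, for all $\bS\in\cS$ and all $n$,
\[
A_{n,\ell}\ne\emptyset\qquad\text{and}\qquad\sum_{k\ne\ell}\lambda^{\ell-k}\frac{b(A_{n,k})}{b(A_{n+k-\ell,\ell})}\le\kappa.
\]
Then $\cS$ is regular.
\end{lemma}

\begin{proof}
Substitute $y_n=\lambda^{-\ell}b(A_{n,\ell})\delta_{n+\ell}$, and note that $b_*\le b(A_{n,\ell})\le1$. Then $M_\bS\delta=y+By$, where $B$ has nonnegative entries and $\|B\|\le\kappa$. This gives a uniformly bounded inverse. The contraction $y\mapsto\one-By$ sends $[0,1]^\Z$ into $[1-\kappa,1]^\Z$, so its fixed point is at least $1-\kappa$.
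\end{proof}

\subsection{The no memory case}
The next fact is classical (compare \cite{MW,WW}). We include it because it shows that the assumption $\sigma<1$ cannot be dropped below.

\begin{proposition}\label{prop:nomemory}
If $\sigma=1$, then $h(f)=0$ for all $m$, $b$ and $a$.
\end{proposition}

\begin{proof}
The function $E(x,y)=\sum_i(ax_iy_i/b_i+x_i\log x_i+y_i\log y_i)$ is symmetric, and $f(x)$ is the unique minimizer of $E(x,\cdot)$ on $\Delta$. Hence $E(f(x),f^2(x))\le E(x,f(x))$, with equality only if $f^2(x)=x$. So every invariant measure is carried by the fixed points of $f^2$ and has zero entropy.
\end{proof}

\subsection{Long-term behavior when all shares exceed $\frac{1-\sigma}{2-\sigma}$}
For $1\le L\le m$, let $\Sigma_L$ be the set of patterns that obey two rules:
\begin{quote}
any $L$ consecutive sets cover $[m]$, and no $L-1$ consecutive sets do.
\end{quote}
This is a subshift of finite type. It is nonempty, since we may rotate $L$ resources and keep the others always active. Define
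\[
H_m=\max_{1\le L\le m}h(\Sigma_L)\le\log(2^m-1).
\]
Adding an always active resource shows that $H_m$ is nondecreasing in $m$.

The shift $\Sigma_1$ consists of the constant pattern $[m]$. In $\Sigma_L$ every set $A_{n,L-1}$ is nonempty, and any $L$ consecutive such sets are disjoint. For $L=m$ they are therefore singletons that exhaust $[m]$. Since $S_n$ misses the preceding $m-1$ of them, $S_n$ is a singleton too. So $\Sigma_m$ consists of the $(m-1)!$ cyclic rotations through all resources, and $H_2=0$. For $m=3$, passing to complements identifies $\Sigma_2$ with the walks on a triangle that has a pendant vertex at each corner. The spectral radius of this graph solves $r=2+1/r$, so $H_3=\log(1+\sqrt2)$.

\begin{theorem}\label{thm:structure}
Let $m\ge2$, $\sigma\in(0,1)$ and $\min_ib_i>\frac{1-\sigma}{2-\sigma}$. For large $a$ there are pairwise disjoint compact sets $\Lambda_1,\dots,\Lambda_m\subset\Delta^\circ$, with $f(\Lambda_L)=\Lambda_L$, such that:
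\begin{enumerate}
\item the itinerary conjugates the shift on the full orbits in $\Lambda_L$ to the shift on $\Sigma_L$;
\item the $\omega$-limit set of every point of $\Delta^\circ$ is contained in one of the sets $\Lambda_L$;
\item $\Lambda_m$ is the union of $(m-1)!$ attracting periodic orbits of period $m$, and Lebesgue almost every trajectory converges to one of them;
\item $h(f)=H_m$.
\end{enumerate}
\end{theorem}

For $m=2$ the hypothesis reads $b_1\in(\frac{1-\sigma}{2-\sigma},\frac1{2-\sigma})$, and we recover the period-two regime of \cite{source}. The proof uses the hypothesis twice. It makes every pattern in $\Sigma_L$ realizable, and it forces an integer attached to each trajectory to be eventually monotone.

\begin{lemma}\label{lem:regular}
Under the hypotheses of Theorem~\ref{thm:structure}, each $\Sigma_L$ is regular.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:dominance} with $\ell=L-1$. The sets $A_{n,k}$ are nonempty for $k<L$ and empty for $k\ge L$. For $L=1$ the sum in that lemma is zero, so let $L\ge2$.

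For fixed $j$, the sets $A_{j-k,k}$, $0\le k<L$, are disjoint, because they sort the resources by their last activity up to time $j$. Hence each of them has $b$-mass between $b_*$ and $1-(L-1)b_*$. Since $1/b_*<1+1/\lambda$, the sum in Lemma~\ref{lem:dominance} is at most
\[
\kappa:=\Big(\frac1{b_*}-(L-1)\Big)\sum_{r=1}^{L-1}\lambda^r<\big(1-(L-2)\lambda\big)\sum_{r=0}^{L-2}\lambda^r\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trap}
Under the hypotheses of Theorem~\ref{thm:structure}, there is a compact interval $I_1\subset(0,\infty)$ with the following property for large $a$. For every trajectory in $\Delta^\circ$ there is $L\in[m]$ such that, from some time on, the trajectory stays in $\Omega_{I_1}$ and its itinerary obeys the rules of $\Sigma_L$.
\end{lemma}

\begin{proof}
Introduce the discounted costs $u_0=v_0$ and $u_{n+1,i}=\lambda u_{n,i}+x_{n,i}/b_i$, and put
\[
\mu_n=-\frac1a\log\sum_ie^{-au_{n,i}},\qquad t_n=\max_iu_{n,i}.
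\]
Then $v_{n,i}=u_{n,i}-\mu_n$, and \eqref{eq:step} holds with $\delta_n=\mu_{n+1}-\lambda\mu_n$. We have $0<\min_iu_{n,i}-\mu_n\le a^{-1}\log m$ and $u_{n+1}\ge\lambda u_n$ coordinatewise. Therefore
\begin{equation}\label{eq:mu}
\mu_n\ge\lambda^s\mu_{n-s}-a^{-1}\log m\qquad(0\le s\le n).
\end{equation}
Let $\eps=a^{-1/2}$. If $v_{n,i}\ge\eps$, then $x_{n,i}\le e^{-\sqrt a}=o(\eps)$. In what follows, the required size of $n$ may depend on the trajectory, but the required size of $a$ does not.

\emph{Step 1: an upper bound.} Treating $v\le\eps$ and $v\ge\eps$ separately, we get $\psi_i(v)\le\max\{1/b_i,\lambda v\}+\lambda\eps$ for $v>0$. By \eqref{eq:mu}, $\delta_n\ge-(1-\lambda)\eps$. Hence
\[
v_{n+1,i}\le\max\{1/b_i,\lambda v_{n,i}\}+\eps.
\]
Since $\lambda<1$, for large $n$ we obtain $v_{n,i}\le1/b_i+\eps$, and so $w_{n,i}\le3/b_*$.

\emph{Step 2: every round creates a new highest cost.} The hypothesis $b_k>\theta$ is equivalent to $\frac1{1-b_k}>\frac\lambda{b_k}$. Fix $\gamma\in(0,1)$ smaller than all the differences $\frac1{1-b_k}-\frac\lambda{b_k}$. If $u_{n,k}=t_n$, then
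\[
t_{n+1}\ge\lambda\mu_n+\max_i\frac{x_{n,i}}{b_i}=\lambda t_n-\lambda v_{n,k}+\max_i\frac{x_{n,i}}{b_i}.
\]
The maximum is always at least $1$. If $v_{n,k}\ge\eps$, it is at least $\frac{1-x_{n,k}}{1-b_k}=\frac1{1-b_k}-o(1)$, while $v_{n,k}\le1/b_k+\eps$ by Step 1. Whether or not $v_{n,k}\ge\eps$, we conclude that for large $n$
\begin{equation}\label{eq:top}
t_{n+1}-\lambda t_n\ge\gamma.
\end{equation}

\emph{Step 3: a monotone integer.} Put $\eta=\lambda^m\gamma/3$, assume that $4\eps<\eta$, and set
\[
D_n^r=\lambda^rt_{n-r}-\mu_n.
\]
Then $D_n^0>0$, and \eqref{eq:top} gives
\begin{equation}\label{eq:spacing}
D_n^r-D_n^{r+1}\ge3\eta\qquad(0\le r<m).
\end{equation}
Suppose that $r<m$ and $D_n^r\ge2\eps$. Choose $k$ with $u_{n-r,k}=t_{n-r}$. By \eqref{eq:mu}, for $0\le s\le r$,
\[
\lambda^sv_{n-s,k}\ge\lambda^rt_{n-r}-\mu_n-a^{-1}\log m\ge\eps.
\]
So $x_{j,k}\le e^{-\sqrt a}$ for $n-r\le j\le n$. It follows that $u_{n,k}$ and $u_{n+1,k}$ exceed $\lambda^rt_{n-r}$ and $\lambda^{r+1}t_{n-r}$, respectively, by amounts in $[0,\eps]$. Since $u_{n+1,k}>\mu_{n+1}$, we have shown that
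\begin{equation}\label{eq:key}
D_n^r\ge2\eps\ \Longrightarrow\
\begin{cases}
k\text{ is idle at the times }n-r,\dots,n,\\
D_n^r\le v_{n,k}\le D_n^r+\eps,\\
D_{n+1}^{r+1}\ge-\eps.
\end{cases}
\end{equation}

Let $r_n$ be the largest $r\in\{0,\dots,m\}$ with $D_n^r\ge-\eps$. If $r_n=m$, then \eqref{eq:spacing} and \eqref{eq:key} produce $m$ distinct resources with $v_{n,k}\ge2\eta$. This contradicts $\sum_ke^{-av_{n,k}}=1$, so $r_n<m$. If $r_n\ge1$, then $D_n^{r_n-1}\ge2\eta$, and \eqref{eq:key} gives $r_{n+1}\ge r_n$.

Hence $r_n$ is eventually constant, equal to $L-1$ for some $L\in[m]$. From then on
\begin{equation}\label{eq:lock}
-\eps\le D_n^{L-1}<2\eps,
\end{equation}
because otherwise \eqref{eq:key} would give $r_{n+1}\ge L$.

\emph{Step 4: the itinerary.} By \eqref{eq:top} and \eqref{eq:lock},
\[
\delta_n=\lambda^{L-1}(t_{n-L+2}-\lambda t_{n-L+1})-D_{n+1}^{L-1}+\lambda D_n^{L-1}\ge3\eta-4\eps>\eta.
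\]
So $w_{n,i}=v_{n+1,i}+\delta_n$ lies in $I_1=[\eta,3/b_*]$ for large $n$.

If $L\ge2$, then $D_n^{L-2}\ge2\eta$, and by \eqref{eq:key} some resource is idle at all the $L-1$ times $n-L+2,\dots,n$. This is the second rule. For the first, suppose that a resource $i$ is idle at all the $L$ times $n-L+1,\dots,n$. By \eqref{eq:separation}, $u_{n,i}\le\lambda^{L-1}t_{n-L+1}+o(1)$. Then $v_{n,i}=o(1)$ by \eqref{eq:lock}, which contradicts \eqref{eq:separation}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
The family $\bigcup_L\Sigma_L$ is regular by Lemma~\ref{lem:regular}. Choose $I$ containing $I_1$ and the interval $I_0$ of Lemma~\ref{lem:realize}. Let $\Lambda_L$ be the union of the full orbits in $\Omega_I$ with itinerary in $\Sigma_L$. These sets are compact and invariant. They are disjoint, because the forward itinerary of a point determines $L$. Every full orbit in $\Lambda_L$ obeys the rules of $\Sigma_L$, so (1) follows from Lemma~\ref{lem:realize}.

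Take a trajectory in $\Delta^\circ$, and let $L$ be given by Lemma~\ref{lem:trap}. By compactness, each of its $\omega$-limit points lies on a full orbit in $\Omega_I$ that is a limit of time shifts of the trajectory. The itinerary of this full orbit belongs to $\Sigma_L$. This proves (2).

To prove (3), we use the map
\[
\tilde f(u)=\lambda u+\big(x_i(u)/b_i\big)_i,\qquad x_i(u)=e^{-au_i}\Big/\sum_je^{-au_j}.
\]
It induces a map of $\R^m/\R\one$ that is analytically conjugate to $f|_{\Delta^\circ}$, and we measure volume in these coordinates. We have
\[
D\tilde f=\lambda\,\mathrm{Id}-aB^{-1}Q(x),\qquad B=\diag(b),\qquad Q(x)=\diag(x)-xx^{\mathsf T}.
\]
Let $x\in\Omega_I$ have active set $S$. By \eqref{eq:separation}, $x$ is within $O(e^{-ca})$ of a probability vector $\bar x$ with support $S$ whose positive entries are at least $c$. The symmetric matrix $B^{-1/2}Q(\bar x)B^{-1/2}$ is positive semidefinite of rank $|S|-1$, and by compactness its nonzero eigenvalues are bounded away from $0$. So $D\tilde f$ has $|S|-1$ eigenvalues of modulus at least a constant times $a$, and the others are $\lambda+o(1)$. Passing to the quotient removes one eigenvalue $\lambda$. The Jacobian at $x$ therefore has modulus at least $c_0a^{|S|-1}$, with $c_0>0$ independent of $a$. If $|S|=1$, then $D\tilde f=\lambda\,\mathrm{Id}+o(1)$. Hence the $(m-1)!$ cycles that form $\Lambda_m$ are attracting.

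Next, $f$ is injective on the set of points of $\Omega_I$ with a given active set $S$. Indeed, by \eqref{eq:step} a preimage of $x'$ in this set is determined by a root $\delta$ of $\sum_iX_i^S(v_i'+\delta)=1$. On the interval where all $v_i'+\delta$ lie in $I$, the left side has derivative $b(S)+o(1)>0$.

For $L<m$, let $Z_L$ be the set of points whose trajectories stay in $\Omega_I$ and obey the rules of $\Sigma_L$. Among any $L$ consecutive active sets of such a trajectory, at least one has two or more elements. Split $Z_L$ into at most $2^{mnL}$ pieces according to the first $nL$ active sets. On each piece, $f^{nL}$ is injective, has Jacobian at least $(c_0^La)^n$ in modulus, and takes values in $\Omega_I$. Thus
\[
\operatorname{vol}(Z_L)\le\operatorname{vol}(\Omega_I)\Big(\frac{2^{mL}}{c_0^La}\Big)^n\qquad\text{for all }n,
\]
and $Z_L$ is a null set for large $a$. The map is real analytic and its Jacobian does not vanish identically, so preimages of null sets are null. By Lemma~\ref{lem:trap}, almost every trajectory therefore has $L=m$. It then converges to one of the attracting cycles, which proves (3).

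Finally, (1) gives $h(f|_{\Lambda_L})=h(\Sigma_L)$. By (2) and Poincar\'e recurrence, every invariant probability measure on $\Delta^\circ$ is carried by $\bigcup_L\Lambda_L$. Any other ergodic measure is carried by a vertex or by an open face with support $J$, where $2\le|J|<m$. On such a face, $f$ has the form \eqref{eq:f} with intensity $a/b(J)$ and shares $b_i/b(J)>\theta$. So for large $a$ that measure has entropy at most $H_{|J|}\le H_m$. The variational principle gives (4).
\end{proof}

\subsection{Long-term behavior for arbitrary costs}
We now drop all assumptions on $b$.

\begin{theorem}\label{thm:chaos}
There is an absolute constant $C$ with the following property. Let $m\ge3$, $\sigma\in[0,1)$ and $b\in\Delta^\circ$. Then for large $a$ the map $f$ is Li--Yorke chaotic, and
\[
h(f)\ge\max\Big\{\log\varphi,\ \big(m-\tfrac52\big)\log\varphi,\ m\log2-C\log m\Big\}.
\]
\end{theorem}

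For any $b$, Theorem~\ref{thm:structure} applies once $\sigma$ is close to $1$, and gives $h(f)=H_m<m\log2$. So the coefficient $\log2$ cannot be improved, and $H_m=m\log2-O(\log m)$.

We split the proof into three propositions. The first gives the two explicit bounds. The other two give the last bound, for short and for long memory.

\begin{proposition}\label{prop:golden}
If $m\ge3$ and $\sigma\in[0,1)$, then $h(f)\ge\max\{1,m-\frac52\}\log\varphi$ for large $a$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the graph whose vertices are the subsets of $[m]$, two sets being adjacent when they are disjoint. It has a single loop, at $\emptyset$. A two-sided walk $(T_n)$ that avoids the vertex $[m]$ defines a pattern $S_n=T_n^c$ with gaps at most $2$ and with $A_{n,1}=T_{n+1}$. In the variables $y_n=b(S_n)\delta_n$,
\begin{equation}\label{eq:two}
(M_\bS\delta)_n=y_n+\rho(T_{n+1})\,y_{n+1},\qquad\rho(T)=\frac{b(T)}{\lambda(1-b(T))}.
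\end{equation}
Call $T$ \emph{light} if $b(T)<\theta$, which means $\rho(T)<1$, and \emph{heavy} otherwise. Let $r_{\rm l}$ and $r_{\rm h}$ be the spectral radii of the subgraphs induced by the light sets and by the heavy sets.

\emph{Light walks.} These form a regular family, by Lemma~\ref{lem:dominance} with $\ell=0$. Hence $h(f)\ge\log r_{\rm l}$ for large $a$.

\emph{Heavy walks.} We claim that if $1<r<r_{\rm h}$, then $h(f)\ge\log r$ for large $a$. Take a component of the heavy subgraph with spectral radius $r_{\rm h}>1$. It has no loop, and it does not contain the isolated vertex $[m]$. Some vertex $T$ in it has two distinct neighbors, and one of them, say $U$, is a proper subset of $T^c$. Since $T^c\supsetneq U$ and $U^c\supsetneq T$, we have $\rho(T^c)>1$ and $\rho(U^c)>1$. Thus
\[
W=(T,\,T^c,\,T,\,U,\,U^c,\,U,\,T)
\]
is a closed walk of length $6$ in the component.

Consider the two-sided walks in which $W$ alternates with arbitrary closed heavy walks of length $2k$ based at $T$. By the spectral theorem, there are at least $c_1r_{\rm h}^{2k}$ such closed walks, where $c_1>0$ does not depend on $k$. We fix $k$ so large that the resulting family has growth rate above $\log r$. It remains to check that this family is regular.

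By \eqref{eq:two}, the equation $M_\bS\delta=\xi$ is the recursion $y_{n+1}=(\xi_n-y_n)/\rho(T_{n+1})$. All the numbers $\rho(T_n)$ are at least $1$, and $\rho(T^c)>1$ occurs at bounded intervals. So there is a unique bounded solution, and its norm is at most a constant times $\|\xi\|$. For $\xi=\one$, each map $y\mapsto(1-y)/\rho(T_n)$ sends $[0,1]$ into itself and $(0,1)$ into itself. In particular, the bounded solution lies in $[0,1]$. Applied in turn, the four maps of $T^c,T,U,U^c$ send $[0,1]$ into
\[
[0,1),\qquad(0,1],\qquad[0,1),\qquad(0,1).
\]
The final image is a compact subset of $(0,1)$. Every $y_n$ is obtained from a point of this image by a bounded number of maps from a finite list. Hence $y_n$ is uniformly bounded away from $0$, and the claim follows from Lemma~\ref{lem:realize}.

\emph{One of the two radii is large.} If some singleton $\{i\}$ is light, then the vertices $\emptyset$ and $\{i\}$ give $r_{\rm l}\ge\varphi$. Otherwise three singletons form a heavy triangle, and $r_{\rm h}\ge2$. In both cases $h(f)\ge\log\varphi$.

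The adjacency matrix of $\Gamma$ is $D=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^{\otimes m}$. Its largest eigenvalue is $\varphi^m$ and its smallest is $-\varphi^{m-2}$. Let $e$ be its unit Perron vector. The restriction $g$ of $e$ to one of the two classes satisfies $q:=\|g\|_2^2=\langle g,e\rangle\ge\frac12$. Decomposing $g$ along $e$ and $e^\perp$, we get
\[
\max\{r_{\rm l},r_{\rm h}\}\ge\frac{\langle g,Dg\rangle}{q}\ge\varphi^mq-\varphi^{m-2}(1-q)\ge\frac{\varphi^{m-1}}2>\varphi^{m-5/2}.
\]
The last inequality holds because $\varphi^3>4$. This proves the second bound.
\end{proof}

\begin{proposition}\label{prop:short}
There is an absolute constant $C$ such that, if $0<\lambda\le\frac9{10}$, then $h(f)\ge m\log2-C\log m$ for large $a$.
\end{proposition}

\begin{proof}
After enlarging $C$, we may assume that $m$ exceeds any given absolute constant. We shall fix the behavior of $O(\log m)$ resources and leave the others free, apart from bounds on their gaps.

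The zero-one sequences with no $g$ consecutive zeros have entropy $\log r$, where $\sum_{j=1}^gr^{-j}=1$. This sum is at least $1$ at the point $2(1-2^{-g})$, so
\begin{equation}\label{eq:rll}
\log r\ge\log2+\log(1-2^{-g})\ge\log2-2^{1-g}.
\end{equation}
Put $G=\lceil\log_2m\rceil$, $K=11G$ and $\beta=\lambda^{9G}$. Order the resources so that $b_1\ge\dots\ge b_m$.

\emph{Case 1: $b_{i+K}\ge\max\{\beta,\lambda^{1/2}b_i\}$ for some $i\le m-K$.} The shares of the resources in $J=\{i+1,\dots,i+K\}$ are at least $\beta$, and their ratios are at most $\lambda^{-1/2}$. Consider the patterns in which these resources are active one at a time in a fixed cyclic order, and all other resources have gaps at most $G$. By \eqref{eq:rll}, this family has growth rate at least $(m-K)\log2-2$.

To check regularity, let $j(n)$ be the element of $J$ that is active at time $n$, and substitute $\delta_{n+K-1}=\lambda^{K-1}y_n$. Then
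\[
\frac{(M_\bS\delta)_n}{b_{j(n)}}=\sum_{r=0}^{K-1}\lambda^ry_{n-r}+\sum_{r=K-G}^{K-1}\frac{b(A_{n,K-1-r}\setminus J)}{b_{j(n)}}\,\lambda^ry_{n-r}.
\]
Write the right side as $((P+E)y)_n$, where $(Py)_n=\sum_{r\ge0}\lambda^ry_{n-r}$. We have
\[
(P^{-1}\xi)_n=\xi_n-\lambda\xi_{n-1},\qquad\|E\|\le10\lambda^K+10\beta^{-1}\lambda^{K-G}\le20\lambda^G.
\]
So $\|P^{-1}\|\le2$, and $\|(P+E)^{-1}\|\le4$ for large $m$. The equation $M_\bS\delta=\one$ becomes $(P+E)y=\xi$ with $\xi_n=1/b_{j(n)}$. If $\xi_*=\min_n\xi_n$, then $\|\xi\|\le\lambda^{-1/2}\xi_*$. Hence
\[
P^{-1}\xi\ge(1-\lambda^{1/2})\xi_*\ge\frac{\xi_*}{20},\qquad\|y-P^{-1}\xi\|\le8\|E\|\|\xi\|\le160\lambda^{G-1/2}\xi_*.
\]
For large $m$ this gives $y\ge\xi_*/40$, so the family is regular.

\emph{Case 2: $b_{i+K}<\max\{\beta,\lambda^{1/2}b_i\}$ for all $i\le m-K$.} By induction, $b_{i+tK}\le\max\{\beta,\lambda^{t/2}b_i\}$. So the blocks $B_t=\{tK+1,\dots,(t+1)K\}\cap[m]$, $t\ge0$, satisfy
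\[
b(B_t)\le\lambda^{t/2}+|B_t|\beta.
\]
Fix an absolute constant $t_0\ge4$ with $\sum_{t\ge t_0}(9/10)^{t/4}\le1/40$. Let $g_t=1$ for $t<t_0$, and $g_t=\min\{G,\lfloor t/4\rfloor\}$ for $t\ge t_0$. Consider all patterns in which the resources of each $B_t$ have gaps at most $g_t$. By \eqref{eq:rll}, their growth rate is at least
\[
m\log2-\sum_t|B_t|2^{1-g_t}\ge m\log2-(t_0+16)K-2.
\]
Since $\lambda^7<1/2$, we have $m\lambda^{7G}\le1$. Therefore, for large $m$,
\[
s:=\sum_{t\ge t_0}b(B_t)\lambda^{-g_t}\le\sum_{t\ge t_0}\lambda^{t/4}+m\beta\lambda^{-G}\le\frac1{40}+\lambda^G\le\frac1{20}.
\]
The blocks with $t<t_0$ are always active, so $b(S_n)\ge1-s$. Also $\sum_{k\ge1}\lambda^{-k}b(A_{n,k})\le10s$. Thus Lemma~\ref{lem:dominance} applies with $\ell=0$ and $\kappa=10/19$.

In both cases Lemma~\ref{lem:realize} completes the proof, since $K=O(\log m)$.
\end{proof}

For long memory we count preimages instead, and lose only a constant.

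\begin{proposition}\label{prop:long}
There is an absolute constant $C$ such that, if $\frac9{10}\le\lambda\le1$, then $h(f)\ge m\log2-C$ for large $a$.
\end{proposition}

\begin{proof}
Let $\eta=1/100$, $\eps=1/200$ and $\tau=(\eps/30)^2$. The set $J=\{i:b_i\le\tau\}$ has at least $m-1/\tau$ elements. For $x\in\Delta^\circ$ write $p_i=b_iv_i$, and define
\[
\mathcal R=\big\{x\in\Delta^\circ:\ p([m])\le\tfrac32,\quad\|p\|_2\le\eps,\quad p(J^c)\le\eps\big\}.
\]
For large $a$ this set contains the barycenter of $\Delta$. We show that each $x\in\mathcal R$ has many preimages in $\mathcal R$.

Call $T\subset J$ \emph{good} for $x$ if
\[
\big|p(T)-\tfrac12p(J)\big|\le\eta,\qquad\big|b(T)-\tfrac12b(J)\big|\le\eta,\qquad\sum_{i\in T}p_i^2\le\frac{\eps^2}2.
\]
For a uniformly random $T$, the variances of $p(T)$ and $b(T)$ are at most $\eps^2/4$. By Chebyshev's inequality, each of the first two conditions fails with probability at most $1/16$. The third holds for at least one of $T$ and $J\setminus T$. So there are at least $2^{|J|-2}$ good sets.

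Let $T$ be good and $S=T^c$. Then
\[
p(S)<0.8,\qquad b(S)\ge0.49,\qquad p(T)\le p(S)+2\eta,\qquad b(T)\le b(S)+2\eta.
\]
For $\delta\in[0.1,3]$, the numbers $v_i+\delta$ lie in $I=[0.1,\,3+2/b_*]$. By Lemma~\ref{lem:branches},
\[
\sum_iX_i^S(v_i+\delta)=p(S)+\delta b(S)+o(1).
\]
This is below $1$ at $\delta=0.1$ and above $1$ at $\delta=3$, so it equals $1$ for some $\delta$ in between. By \eqref{eq:step}, the point $\hat x_i=X_i^S(v_i+\delta)$ is a preimage of $x$. It lies in $\Omega_I$ and has active set $S$. Its coordinates satisfy
\[
\hat p_i=\lambda^{-1}(p_i+\delta b_i)\one_{i\in T}+o(1).
\]
Hence $\hat p(J^c)=o(1)$, and
\begin{align*}
\hat p([m])&\le\tfrac{10}9\big(p(S)+\delta b(S)+8\eta\big)+o(1)=1.2+o(1),\\
\|\hat p\|_2&\le\tfrac{10}9\big(\eps/\sqrt2+3\sqrt\tau\big)+o(1)\le0.9\,\eps+o(1).
\end{align*}
So $\hat x\in\mathcal R$ for large $a$.

Iterating, we obtain at least $2^{(|J|-2)n}$ orbit segments of length $n$ in $\Omega_I$ with distinct itineraries. They are separated by \eqref{eq:separation}. Therefore $h(f)\ge(m-1/\tau-2)\log2$.
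\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Propositions~\ref{prop:golden}, \ref{prop:short} and \ref{prop:long} give the entropy bounds. Positive entropy implies Li--Yorke chaos by \cite{BGKM}.
\end{proof}

\begin{remark}
The threshold in Theorem~\ref{thm:structure} cannot be lowered, for any $m$. Under that theorem, an interior fixed point lies in $\Lambda_1$ and is isolated among periodic points. If instead $b_i<\theta$ for some $i$, the light walks on $\emptyset$ and $\{i\}$ form a regular golden mean shift. By Lemma~\ref{lem:realize}, an interior fixed point is then a limit of other periodic points.
\end{remark}

\subsection{Two resources on the threshold}
One case is covered neither by \cite{source} nor by the theorems above.

\begin{proposition}\label{prop:threshold}
Let $m=2$, $\sigma\in(0,1)$ and $\min_ib_i=\frac{1-\sigma}{2-\sigma}$. For large $a$ the map $f$ is Li--Yorke chaotic, and $h(f)\ge\frac12\log\varphi$.
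\end{proposition}

\begin{proof}
Assume that $b_1=\theta$, and let $A=a/(b_1b_2)$. As in \cite[Remark 4.1]{source}, the coordinate $y=A^{-1}\log(x_2/x_1)$ conjugates $f|_{\Delta^\circ}$ to
\[
F(y)=\lambda y+1-\theta-s(y),\qquad s(y)=\frac{e^{Ay}}{1+e^{Ay}}.
\]
Since $\theta<1/2$, the map $F$ is bounded below by a positive constant on some interval $[-\eps,0]$, with both independent of $A$. Using $\lambda(1-\theta)=\theta$, we get on this interval
\[
F^2(y)=\lambda^2y-\lambda s(y)+O(e^{-cA})
\]
for some $c>0$. Let $d=A^{-1}\log A$ and $y_1=-d$. Then
\[
y_2=F^2(y_1)=-\lambda^2d+O(1/A)\in(y_1,0).
\]
So $s(y_2)$ is of order $A^{-\lambda^2}$, and $y_3=F^2(y_2)\le-c'A^{-\lambda^2}$ for some $c'>0$. Also $F^2(-2d/\lambda^2)=-2d+o(d)<y_1$. Hence there is $y_0\in(-2d/\lambda^2,y_1)$ with $F^2(y_0)=y_1$. Since $d=o(A^{-\lambda^2})$, we obtain $y_3<y_0<y_1<y_2$ for large $a$. Thus $f^2$ has an orbit of period three, and $2h(f)=h(f^2)\ge\log\varphi$. Li--Yorke chaos follows.
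\end{proof}

\begin{corollary}\label{cor:all}
Let $m\ge2$, $\sigma\in(0,1]$ and $b\in\Delta^\circ$. If $\sigma=1$, or if $m=2$ and $\min_ib_i>\frac{1-\sigma}{2-\sigma}$, then $h(f)=0$ for large $a$. In every other case, for large $a$ the map $f$ has positive entropy and is Li--Yorke chaotic.
\end{corollary}

\begin{proof}
The first statement follows from Proposition~\ref{prop:nomemory} and Theorem~\ref{thm:structure}. The second follows from Theorem~\ref{thm:chaos} if $m\ge3$. If $m=2$, it follows from Proposition~\ref{prop:threshold} and \cite[Theorem 4.21]{source}.
\end{proof}

\section{Conclusions}

Partial memory loss removes chaos only from games with two resources. With three or more, any amount of remaining memory gives chaos at large intensity of choice, with a lower bound on the entropy that depends only on the number of resources. The required intensity does depend on $m$, $b$ and $\sigma$.

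Memory loss still controls what is typically observed. When every equilibrium share exceeds $\frac{1-\sigma}{2-\sigma}$, the chaotic trajectories form a null set. Almost every population then ends up rotating through the resources, in a cyclic order that depends on its initial state.

Several questions remain. We do not know whether the term $C\log m$ in Theorem~\ref{thm:chaos} can be replaced by a constant. Outside the range of Theorem~\ref{thm:structure}, we have neither a matching upper bound on the entropy nor a description of typical trajectories. Heterogeneous populations with memory loss, also raised in \cite{source}, are not treated here.

\end{document}
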